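# Worst-case optimal convergence of a randomized nested reduction scheme at global minima that are tame up to a bi-Lipschitz change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many trials a nested dimensionality reduction needs to approach a global minimum in $N$ variables. The only assumption concerns a neighbourhood of one global minimizer. There the objective must become tame (for example, semialgebraic or subanalytic) after an unknown bi-Lipschitz change of variables, and it must be continuous at the minimizer. We construct one randomized, parameter-free method that only compares function values and reaches accuracy $\varepsilon$ after $O(\log^N(1/\varepsilon))$ trials in expectation. The constant depends on the local geometry, and the method does not certify its accuracy. The exponent $N$ is optimal: for bi-Lipschitz deformations of one semialgebraic function, every method needs this many trials in the worst case, even with exact values. If the objective agrees with a deformed tame function only up to constant factors, the same bound holds for a method that uses values and knows the minimum value. Without that knowledge we obtain $O(\log^{N+1}(1/\varepsilon))$.

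*Keywords:* Global optimization, dimensionality reduction, nested scheme, tame functions, convergence rate, lower bounds.

*MSC:* 90C26, 90C56, 65K05, 03C64

## 1. Introduction

We consider the problem

$$f^*=f(y^*)=\min_{y\in P}f(y),\qquad P=[-1,1]^N, \tag{1}$$

where the Borel function $f$ is accessible only through trials, i.e., evaluations at chosen points. Throughout, $|\cdot|$ is the maximum norm and $B(x,R)$ is its closed ball. We extend $f$ to $\mathbb R^N$ by $f(y)=f(y/\max\{1,|y|\})$, so a trial outside $P$ is carried out on its boundary. For a given method, $\mathcal N(f,\varepsilon)$ denotes the number of the first trial with value at most $f^*+\varepsilon$.

The nested scheme [2, 3] solves (1) by a recursion in which each level fixes one more coordinate. Grishagin, Israfilov and Sergeyev [1] proved its convergence with Piyavskij's method at all levels. In their experiments its adaptive version [4] outperformed both the reduction by Peano curves and DIRECT [5]. Their proof makes the errors of all inner subproblems uniformly small, and it gives no bound on the number of trials that would distinguish nesting from a grid search. This raises two questions: on which problems is nesting provably efficient, and what must one level of nesting cost?

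We answer both for a class defined by the geometry of the minimum. Call a set or function *tame* if it is definable in a polynomially bounded o-minimal expansion of the real field [6]. Semialgebraic and globally subanalytic objects are tame. A *profile* is a bounded tame function $F:\mathbb R^N\to[0,\infty)$ that is continuous at $0$ and has $F(0)=0$. The class $\mathcal C(F,K,\Lambda,r)$ consists of the functions $f$ that have a global minimizer $y^*$ with

$$\Lambda^{-1}F(\Phi(y))\le f(y)-f^*\le \Lambda F(\Phi(y)),\qquad |y-y^*|\le r, \tag{2}$$

for some homeomorphism $\Phi$ of $\mathbb R^N$ such that

$$\Phi(y^*)=0,\qquad K^{-1}|y-z|\le|\Phi(y)-\Phi(z)|\le K|y-z|. \tag{3}$$

We may take $K$ and $\Lambda$ to be positive integers. Our methods are given none of $F,\Phi,K,\Lambda,r$.

Every continuous tame function on $P$ belongs to such a class with $\Lambda=1$, however degenerate its minimum is. A general member is far from tame. Its valleys may spiral, may be nowhere smooth, and may contain narrower valleys. Its restrictions to lines may have infinitely many strict local minima, even when $\Lambda=1$.

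For $\Lambda=1$ we prove that one randomized comparison-based method has $\mathbb E\,\mathcal N(f,\varepsilon)=O(\log^N(1/\varepsilon))$ on every such class. For $\Lambda>1$, methods that use values give the same bound when $f^*$ is known, and one more logarithm otherwise (Theorem 2). On one class with $\Lambda=1$, no method does better than $\log^N(1/\varepsilon)$ in the worst case (Theorem 3). In this sense each level of the reduction costs exactly one logarithm.

Earlier fast rates need other assumptions.

- Methods that certify their accuracy from a Lipschitz constant need a power of $1/\varepsilon$ trials already at a quadratic minimum [8].
- The closest results are those for SOO [9] and SequOOL [10], which also assume regularity near one optimum only. Their bounds are polylogarithmic when the near-optimality dimension is zero, as it is for $F(x)=|x|^p$. They are polynomial otherwise, for instance for $|x_1|+x_2^2$ [11].
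- Linear rates by repeated classification [12] require a known hypothesis class for the sublevel sets, with controlled VC dimension and disagreement coefficient.
- The comparison-based method of [13] assumes smoothness and strong convexity.
- The nearly linear method of [14] is local, uses subgradients, and requires quadratic growth and a smooth substructure.

To our knowledge, no polylogarithmic bound was known under (2), (3).

Several ingredients are borrowed. Judging a point by a descent to the floor of a valley goes back to Gelfand and Tsetlin [15]. Lemma 1(a) is a form of Vitushkin's entropy inequality [16]. Unknown parameters are removed by Levin's universal search [17]. Our lower bound forces nested binary searches, as does the two-dimensional bound for Tarski fixed points in [18].

Section 2 describes the scheme, and Section 3 establishes its rate. Section 4 contains the lower bound and a comparison with partition methods. Section 5 concludes.

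## 2. Scheme of dimensionality reduction

As in the classical scheme, a subproblem of level $d$ is posed on a *section*, which is a box with $d$ coordinates fixed. However, the inner subproblems need not be solved accurately, since a section may contain a well too narrow to be found cheaply. The sections are also chosen anew at every scale, at random and in all coordinate directions.

A *cube of rank $j$* is a closed cell of the grid $2^{-j}\mathbb Z^N$. A number $\rho$ has *rank $j$* if $2^{-j}\le\rho<2^{1-j}$. For $I\subset\{1,\dots,N\}$, let $p_I$ be the projection onto the coordinates in $I$.

The scheme has the following parameters:

- positive integers $K,\Lambda,j_0,T_0,\dots,T_N$;
- integers $k_d\ge0$ with $k_d+2T_d<T_{d+1}$, for $0\le d<N$;
- positive perfect squares $M_{d,u}$, for $0\le d<N$ and $0\le u\le2T_d$;
- a cube $\Delta_0$ of rank $j_0$.

Put $w_u=(4K^2)^{u+1}$. The scheme is applied with a *depth* $J\ge j_0$ to a function $\varphi$, which will be $f$ minus a constant. It consists of two procedures that call each other.

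The procedure $\mathrm{Search}(d,t,S,j)$ receives a section $S$, a rank $j\le J$ and an integer *tolerance* $t$ with $0\le t<T_d$. If $d=N$, then $S$ is a point $y$. In that case the procedure makes a trial and returns $\Lambda^{-2t-1}\varphi(y)$. If $d<N$, it acts as follows.

*Step 1.* Set $l=j$. The candidates are the cubes of rank $j$ that meet $S$.

*Step 2.* For each candidate $\Delta$, compute its characteristic $R(\Delta)=\mathrm{Scan}(d,t,\Delta)$. Accept $\Delta$ if $l\le j+t$ or if

$$R(\Delta)<\mathrm{Scan}(d,2T_d-t,\Delta). \tag{4}$$

*Step 3.* If $l<J$, take as new candidates the cubes of rank $l+1$ that meet $S$ and lie in an accepted cube of rank $l$. Increase $l$ by one and return to Step 2.

*Step 4.* Return the least characteristic among the accepted cubes of all ranks.

The procedure $\mathrm{Scan}(d,u,\Delta)$ receives a cube $\Delta$ of rank $l$. Write $M=M_{d,u}$, and let $\Omega$ be the ball of radius $3Kw_u2^{-l}$ concentric with $\Delta$.

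*Step 1.* For each $I$ with $|I|=d+1$, place in $p_I\Omega$ a grid of $M^{d+1}$ nodes with mesh $h=6Kw_u2^{-l}/M$. The grid is shifted from the lower corner by a fresh uniform random vector in $[0,h)^{d+1}$.

*Step 2.* For each node $z$ of each grid, call $\mathrm{Search}(d+1,k_d+u,S,l)$ with $S=\{y\in\Omega:p_Iy=z\}$.

*Step 3.* Return the $M^{d+1/2}$-th smallest of all the values obtained.

A *run* of the scheme is the call $\mathrm{Search}(0,0,\Delta_0,j_0)$. Every run is finite. For $\Lambda=1$ it needs only comparisons of values of $f$.

The meaning of (4) is as follows. The scan on the left will have a very fine grid and will notice very small $(d+1)$-dimensional sets of good points. The scan on the right has a wider window but notices only larger sets. Thus (4) can hold only near a valley of dimension at most $d$. On average, a random section of codimension $d$ meets such a valley in a bounded number of cubes of each rank.

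## 3. Convergence of the reduction algorithm

Fix a profile $F$ and a structure in which it is definable. A family is tame if it is definable jointly in its variables and its finitely many real parameters. We use the following standard facts [6, 7].

- **(T1)** First-order formulas built from tame sets define tame sets, and tame families admit tame selections. A tame set is measurable and its boundary is null. A tame map is $C^1$ near almost every point.
- **(T2)** In a tame family of sets, the number of connected components is bounded. In a tame family of univariate functions, the number of intervals of monotonicity is bounded. In particular, a bounded tame function of one variable has one-sided limits.
- **(T3)** Every tame family of univariate functions has a finite set of exponents with the following property. Each member $q$ either vanishes for small $\rho>0$, in which case its exponent is $\infty$, or satisfies $q(\rho)\sim c\rho^b$ as $\rho\downarrow0$, with $c\ne0$ and $b$ in that set.

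We begin with two geometric assertions. Let $n(E,\rho)$ be the largest number of points of $E$ at mutual distances at least $\rho$. For $d\ge1$, call $E$ *$(d,\rho)$-thick* if some $p_IE$ with $|I|=d$ contains a closed axis-parallel cube of side $\rho$.

**Lemma 1.** *For every tame family of bounded sets $E\subset\mathbb R^m$ there is a constant $\kappa$ such that:*

*(a) $n(E,\rho)\le\kappa\sum_{I}\rho^{-|I|}\operatorname{vol}(p_IE)$, where the term for $I=\emptyset$ is $1$;*

*(b) if $E$ lies in a ball of radius $R\ge\rho$ and is not $(d,\rho)$-thick, then $n(E,\rho)\le\kappa(R/\rho)^{d-1}$.*

PROOF. (a) It suffices to count the cells that meet $E$ in some grid of mesh $\rho/2$. In each such cell choose a face of least dimension that meets $E$, possibly the cell itself. The set $E$ misses the relative boundary of this face. Hence the relative interior of the face contains a whole component of $E\cap\Pi$, where $\Pi$ is the grid plane spanned by the face.

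By (T2), each grid plane is spanned by a bounded number of chosen faces. Each face belongs to at most $2^m$ cells. The grid planes that fix the coordinates in $I$ and meet $E$ correspond to the grid nodes in $p_IE$. Their number, averaged over shifts of the grid, is $(2/\rho)^{|I|}\operatorname{vol}(p_IE)$. This gives (a).

(b) Use induction on $m$. The case $m<d$ is trivial. If $m\ge d$, then $E$ contains no cube of side $\rho$. So $E$ lies within distance $\rho$ of $\partial E$, and $n(E,\rho)\le5^mn(\partial E,\rho)$.

For $|I|<m$, the set $p_IE$ is not $(d,\rho)$-thick. By induction it is covered by $O((R/\rho)^{d-1})$ closed balls of radius $\rho$, and these also cover $p_I\partial E$. Since $\operatorname{vol}(\partial E)=0$, part (a) applied to $\partial E$ gives (b). ∎

**Lemma 2.** *Fix a tame family of sets $E\subset\mathbb R^N$ and numbers $A,K$. There is $\theta>0$ with the following property. If $E$ lies in a ball of radius $A\rho$ and is $(d,\rho)$-thick, then its image under any $K$-bi-Lipschitz map of $\mathbb R^N$ is $(d,\theta\rho)$-thick.*

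PROOF. Scale and translate so that $\rho=1$ and $p_IE\supset[0,1]^d$. By (T1) there is a tame family of maps $\chi:[0,1]^d\to E$ with $p_I\circ\chi=\mathrm{id}$. By (T2), their coordinates have uniformly bounded variation on lines parallel to the axes. Hence $\int\|D\chi\|\le C$.

The tame set of points near which $\chi$ is $C^1$ and at which $\|D\chi\|\le2C$ therefore has measure at least $1/2$. If it contained no cube of side $c$, Lemma 1(b) would bound its measure by $O(c)$. So it contains a cube of a fixed side, and on that cube $\chi$ is uniformly bi-Lipschitz.

It remains to show that the images of all $K'$-bi-Lipschitz maps $\psi:[0,1]^d\to\mathbb R^N$ are $(d,\theta)$-thick for one $\theta=\theta(K')>0$. Otherwise there are such maps $\psi_m$, with $\psi_m(0)=0$, whose images are not $(d,1/m)$-thick. A subsequence converges uniformly to a bi-Lipschitz map $\psi$.

By Rademacher's theorem, $\psi$ is differentiable at an interior point $z_0$. The derivative is injective, so $G=p_{I'}D\psi(z_0)$ is invertible for some $I'$. For a small fixed $\gamma$ and all large $m$ in the subsequence,

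$$\big|G^{-1}p_{I'}\big(\psi_m(z_0+z)-\psi(z_0)\big)-z\big|\le\gamma/2,\qquad|z|\le\gamma .$$

By Brouwer's theorem, the image of $p_{I'}\psi_m$ then contains a translate of $G\,B(0,\gamma/2)$. This is a contradiction. ∎

Until Theorem 1, assume that for some $e\ge0$ and some $\Phi$ satisfying (3) we have

$$\Lambda^{-1}\big(F(\Phi(y))+e\big)\le\varphi(y)\le\Lambda\big(F(\Phi(y))+e\big) \tag{5}$$

for all $y\in\mathbb R^N$. The values returned by the procedures depend on $\Phi$ and on chance, and they are not tame. We shall enclose them between tame *models* that depend on neither.

For a bounded function $g\ge0$ and $0<\rho\le R$, put

$$Q_d(g;x,R,\rho)=\inf\{v:\ \{g\le v\}\cap B(x,R)\text{ is }(d,\rho)\text{-thick}\}.$$

This number does not increase when $g$ or $\rho$ decreases, or when the ball grows.

The models $g^d_t(x,\rho)$, $0\le t\le T_d$, are defined for $\rho\ge\delta$, where $\delta>0$ is a further variable. Start with $g^N_t(x,\rho)=\Lambda^{-2t}(F(x)+e)$. For $d<N$, write $T=T_d$ and $k=k_d$. Take numbers $s_u=s_{d,u}\in(0,1]$ with

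$$s_0\ge\dots\ge s_T,\qquad s_{T+1}\ge\dots\ge s_{2T+1}.$$

Define

$$H_u(x,\rho)=Q_{d+1}\big(g^{d+1}_{k+u}(\cdot,\rho);\,x,\,w_u\rho,\,s_u\rho\big),\qquad0\le u\le2T+1, \tag{6}$$

$$g^d_t(x,\rho)=\inf\big\{H_t(x,\sigma):\ \delta\le\sigma\le\rho,\ \ H_t(x,\tau)<H_{2T+1-t}(x,\tau)\text{ for all }\tau\in(\sigma,2^{-t}\rho]\big\}. \tag{7}$$

The value $\sigma=\rho$ is always feasible in (7). Downward induction on $d$ gives

$$H_0\ge\dots\ge H_T,\qquad H_{T+1}\ge\dots\ge H_{2T+1}, \tag{8}$$

$$g^d_{t'}(x,\rho')\le g^d_t(x,\rho)\quad\text{if } t\le t'\text{ and }\rho\le\rho'\le2^{t'-t}\rho. \tag{9}$$

Indeed, (9) at level $d+1$ implies (8). By (8), every $\sigma$ feasible for $(t,\rho)$ is feasible for $(t',\rho')$, and $H_{t'}\le H_t$.

The following remark fixes the order in which constants are chosen. A model of level $d$ is built from two models of level $d+1$ and the five numbers $2^t$, $w_t$, $s_t$, $w_{2T+1-t}$, $s_{2T+1-t}$. Treat these numbers as real variables, and do the same with $\Lambda^{-2t}$ and $e$ at level $N$. Then all models of level $d$ lie in one tame family $\mathcal G_d$ that depends only on $F$. Consequently, **for families derived from $\mathcal G_d$, the constants in Lemmas 1 and 2 and the exponents in (T3) are fixed before $T_d$, $k_d$ and $s_{d,u}$ are chosen.**

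**Lemma 3.** *There is a function $M_0(w,s)$, depending only on $F$ and $K$, with the following property. Suppose that*

$$M_{d,u}\ge M_0(w_u,s_{d,u}),\qquad s_{d,u+1}=1/M_{d,u}\le s_{d,u}\qquad(0\le u\le 2T_d,\ u\ne T_d), \tag{10}$$

*and let $\delta=2^{-J}$. Then, for every outcome of the random choices,*

$$H_{u+1}(\Phi(y),\rho)\le\mathrm{Scan}(d,u,\Delta)\le H_u(\Phi(y),\rho) \tag{11}$$

*whenever $u\ne T_d$, $y\in\Delta$ and $\rho$ has the rank of $\Delta$. Moreover, whenever $\rho$ has rank $j$,*

$$\inf_{y\in S}g^d_{t+1}(\Phi(y),\rho)\le\mathrm{Search}(d,t,S,j)\le\inf_{y\in S}g^d_t(\Phi(y),\rho). \tag{12}$$

PROOF. For $d=N$, inequality (12) is (5). Assume (12) at level $d+1$. We prove (11), and then (12), at level $d$.

Put $x=\Phi(y)$. The radius of $\Omega$ gives

$$B(x,w_u\rho)\subset\Phi(\Omega)\subset B(x,w_{u+1}\rho).$$

Let $v>H_u(x,\rho)$. The set $E=\{g^{d+1}_{k+u}(\cdot,\rho)\le v\}\cap B(x,w_u\rho)$ is $(d+1,s_u\rho)$-thick. By Lemma 2, the set $\Phi^{-1}(E)\subset\Omega$ is $(d+1,\theta\rho)$-thick, with $\theta=\theta(w_u,s_u)$. It therefore meets at least $\lfloor\theta M/(6Kw_u)\rfloor^{d+1}$ sections of the scan. This exceeds $M^{d+1/2}$ for large $M$. By (12), each of these sections returns at most $v$. This proves the upper bound in (11).

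Now let $v$ exceed the result of the scan. By (12), at least $2^{-N}M^{d+1/2}$ sections with the same $I$ contain a point whose image lies in

$$E'=\{g^{d+1}_{k+u+1}(\cdot,\rho)\le v\}\cap B(x,w_{u+1}\rho).$$

These images are at mutual distances at least $h/K\ge w_u\rho/M$. If $E'$ were not $(d+1,w_u\rho/M)$-thick, Lemma 1(b) would bound their number by $\kappa(4K^2M)^d$. This is impossible for large $M$. Hence $H_{u+1}(x,\rho)\le v$, and (11) is proved.

For the upper bound in (12), take $y\in S$, put $x=\Phi(y)$, and let $\sigma$ be feasible in (7). Let $l$ be the rank of $\sigma$, so that $j\le l\le J$. Choose nested cubes of ranks $j,\dots,l$ containing $y$. For each $l'$ with $j+t<l'\le l$ there is a number $\tau>\sigma$ of rank $l'$, and it satisfies $\tau<2^{-j-t}\le2^{-t}\rho$. For the chosen cube $\Delta$ of rank $l'$, inequality (11) gives

$$R(\Delta)\le H_t(x,\tau)<H_{2T+1-t}(x,\tau)\le\mathrm{Scan}(d,2T-t,\Delta).$$

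So all the chosen cubes are accepted. The last one has characteristic at most $H_t(x,\sigma)$.

For the lower bound, let the returned value be the characteristic of an accepted cube of rank $l$. Take a point $y\in S$ in that cube, and put $x=\Phi(y)$ and $\sigma=2^{-l}$. Any $\tau\in(\sigma,2^{-t-1}\rho]$ has a rank $l'$ with $j+t<l'\le l$. The cube of rank $l'$ that contains ours has passed test (4). Hence (11) gives $H_{t+1}(x,\tau)<H_{2T-t}(x,\tau)$. Thus $\sigma$ is feasible for $g^d_{t+1}(x,\rho)$. By (11) again, $H_{t+1}(x,\sigma)$ is at most the returned value. ∎

The next assertion is the actual reduction of dimension.

**Lemma 4.** *There is $\eta\in(0,1)$, depending only on $F$, with the following property. If (10) holds and $s_{d,T_d+1}=\eta$ for all $d<N$, then a run of depth $J$ makes at most $CJ^N$ trials in expectation. The constant $C$ does not depend on $J$, $\Phi$, $\varphi$ or $e$.*

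PROOF. Let a cube $\Delta$ of rank $l$ pass test (4) at level $d$. Take $\rho=2^{-l}$ and $x\in\Phi(\Delta)$. By (11) and (8),

$$H_T(x,\rho)\le H_{t+1}(x,\rho)<H_{2T-t}(x,\rho)\le H_{T+1}(x,\rho).$$

Choose $v$ strictly between the two outer values, and put $g=g^{d+1}_{k+T+1}(\cdot,\rho)$. By (6) and (9), some $z\in B(x,w_T\rho)$ has $g(z)\le v$. On the other hand, $\{g\le v\}\cap B(x,w_{T+1}\rho)$ is not $(d+1,\eta\rho)$-thick. Since $w_{T+1}\ge w_T+2$, the point $z$ belongs to the non-random set

$$E=\big\{z:\ \{g\le g(z)\}\cap B(z,2\rho)\text{ is not }(d+1,\eta\rho)\text{-thick}\big\}.$$

We now bound the size of $E$. Consider a finite subset of $E$ that lies in a ball of radius $\rho$, and let $z$ be its point with the largest value of $g$. The subset is contained in $\{g\le g(z)\}\cap B(z,2\rho)$. By Lemma 1(b), the part of $E$ in any ball of radius $\rho$ thus has at most $\kappa_1\eta^{-d}$ points at mutual distances at least $\eta\rho$.

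Let $E_R$ be the part of $E$ in a ball of radius $R\ge\rho$, and put $n=n(E_R,\rho)$. Then $E_R$ is covered by $n\kappa_1\eta^{-d}$ balls of radius $\eta\rho$. Hence

$$\operatorname{vol}(p_IE_R)\le2^N\kappa_1\eta\,n\,\rho^{|I|}\qquad\text{for }|I|>d.$$

For $|I|\le d$ the volume is at most $(2R)^{|I|}$. Lemma 1(a) now gives

$$n\le\kappa_2\big((R/\rho)^d+\eta n\big).$$

The constant $\kappa_2\ge1$ does not depend on $\eta$, which is a variable of the tame families involved. Take it to be the same for all $d$, and put $\eta=1/(2\kappa_2)$. Then

$$n(E_R,\rho)\le2\kappa_2(R/\rho)^d. \tag{13}$$

Consider a search of level $d$ that starts at rank $j$. Its section lies in the window of the calling scan, or is $\Delta_0$ if $d=0$. This set has radius $O(2^{-j})$. By (13) and (3), the cubes of rank $l$ that meet it and can pass (4) belong to a non-random collection of size $O(2^{(l-j)d})$.

The $d$ fixed coordinates of the section are uniformly distributed in a cube of side at least $c2^{-j}$. So the section meets a given cube of rank $l$ with probability $O(2^{-(l-j)d})$; for $d=0$ this bound is trivial. The ranks $l\le j+t$ contribute $O(1)$ cubes. Thus the search has $O(J)$ candidates in expectation.

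Each candidate causes two scans, which use fresh random choices. Let $c_d$ be the supremum of the expected number of trials in a scan of level $d$. Conditioning on the past gives $c_{d-1}=O(Jc_d)$, and clearly $c_{N-1}=O(1)$. The whole run costs $O(Jc_0)=O(J^N)$. ∎

It remains to show that the search does not lose the minimizer. The difficulty is that the two sides of (4) use different tolerances, so one side may detect a well that the other misses. Fact (T3) provides a long range of tolerances over which this does not change the order of magnitude.

**Lemma 5.** *Let $e=0$. The numbers $T_d,k_d,s_{d,u},M_{d,u}$ can be chosen, depending only on $F,K,\Lambda$ and satisfying the hypotheses of Lemma 4, so that $\lim_{\delta\downarrow0}g^0_0(0,\rho)=0$ for all sufficiently small $\rho$.*

PROOF. For $1\le d\le N$, $g\in\mathcal G_d$ and $0<s\le1$, consider the function

$$\rho\mapsto\lim_{\delta\downarrow0}Q_d\big(g(\cdot,\rho);0,\rho,s\rho\big). \tag{14}$$

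These functions form a tame family. Let $\nu$ be the number of its exponents, counting $\infty$. Put $T_0=1$. For $d=0,\dots,N-1$, choose an integer $m_d$ with $2^{m_d}\ge4w_{2T_d+1}$, and put

$$L_d=2T_d+1+m_d,\qquad T_{d+1}=\nu L_d.$$

Taking $\sigma=\rho$ in (7) at every level shows that

$$0\le g^d_t(x,\rho)\le\sup\{F(z):|z-x|\le C\rho\}, \tag{15}$$

where $C$ depends only on $K$ and the numbers $T_d$.

We choose the remaining parameters by downward induction on $d$ so that the following property holds.

> $(A_d)$ There is $\rho_d>0$ such that, for every $t$ and every fixed $\rho'\in(0,\rho_d]$,
> $$g^d_t(x,\rho)\le g^d_t(x,\rho')+o(1)\qquad(\delta\downarrow0),$$
> uniformly in $|x|\le\rho'$ and $\rho\in[\rho',\rho_d]$.

Property $(A_N)$ is trivial. Suppose that the levels from $d+1$ on are fixed and that $(A_{d+1})$ holds. Omit the index $d$ on the parameters.

*Choice of $k$.* Let $q_t(\rho,s)$ be the function (14) for $g^{d+1}_t$, and let $b_t$ be its largest exponent over $0<s\le1$. By (15) and the continuity of $F$ at $0$, we have $b_t>0$. By (9), the sequence $b_t$ is nondecreasing. It takes at most $\nu$ values, so two consecutive terms of $b_0,b_L,\dots,b_{\nu L}$ are equal. Choose $k$ with

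$$b_k=b_{k+L}=b,\qquad k+L\le T_{d+1}.$$

Also choose $\bar s$ such that $q_k(\cdot,\bar s)$ has exponent $b$.

*Choice of the grids.* Put $s_{T+1}=\eta$, and choose $M_u$ and $s_{u+1}$ for $u>T$ successively by (10). For a number $\lambda\in(0,1)$ specified below, put $s_0=\lambda\bar s/2$. Then choose $M_u$ and $s_{u+1}$ for $u<T$ by (10).

*Two estimates.* Let $\tau$ have a sufficiently large rank $j$, let $0\le t\le T$, and let $|x|\le2^t\tau$. The ball $B(x,w_t\tau)$ contains $B(0,\lambda2^{-j})$, and $s_t\tau\le\bar s\lambda2^{-j}$. Using (9), and then $(A_{d+1})$ with $\rho'=\lambda2^{-j}$, we get

$$H_t(x,\tau)\le q_k(\lambda2^{-j},\bar s)+o(1). \tag{16}$$

The ball $B(x,w_{2T+1}\tau)$ lies in $B(0,2^{m-j})$. By (9),

$$g^{d+1}_{k+2T+1}(\cdot,\tau)\ge g^{d+1}_{k+L}(\cdot,2^{m-j}).$$

Together with (8), this gives

$$H_{2T+1-t}(x,\tau)\ge H_{2T+1}(x,\tau)\ge q_{k+L}(2^{m-j},2^{-m}s_{2T+1})-o(1). \tag{17}$$

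For fixed $j$, both error terms tend to zero with $\delta$, uniformly in $\tau$ and $x$.

*The case $b=\infty$.* Take $\lambda=1/2$. The main term in (16) vanishes for large $j$. The interval $[\rho',\rho_d]$ meets only finitely many ranks. So, for small $\rho_d$, we have $0\le g^d_t(x,\rho)\le H_t(x,\rho)=o(1)$ in the range required by $(A_d)$.

*The case $b<\infty$.* For large $j$, the main term in (16) is at most $c_1\lambda^b2^{-jb}$. The function in (17) has exponent at most $b_{k+L}=b$, so the main term there is at least $c_22^{-jb}$. The constants $c_1,c_2>0$ do not depend on $\lambda$. Choose $\lambda$ with $c_1\lambda^b<c_2$, and then choose $\rho_d$ small.

Fix $\rho'\le\rho_d$. For all small $\delta$, the inequality in (7) holds for every $|x|\le\rho'$ and every $\tau\in(2^{-t}\rho',\rho_d]$, because only finitely many ranks occur. Hence each $\sigma$ feasible for $g^d_t(x,\rho')$ is feasible for $g^d_t(x,\rho)$ when $\rho'\le\rho\le\rho_d$. This proves $(A_d)$.

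Finally, $(A_0)$ and (15) give, for $\rho'\le\rho\le\rho_0$,

$$\lim_{\delta\downarrow0}g^0_0(0,\rho)\le\sup\{F(z):|z|\le C\rho'\}.$$

Letting $\rho'$ tend to zero completes the proof. ∎

**Theorem 1.** *For every profile $F$ and all $K,\Lambda,r$ there are parameters $j_0,T_d,k_d,M_{d,u}$ and constants $C,\alpha>0$ with the following property. Let $\Phi$ satisfy (3), let (5) hold on $B(y^*,r)$, and let $y^*\in\Delta_0$. Then a run of depth $J\ge j_0$ makes at most $CJ^N$ trials in expectation. If $e=0$, then for every outcome of the random choices some trial point $y$ satisfies*

$$\varphi(y)\le C\,2^{-\alpha J}. \tag{18}$$

PROOF. Take the parameters from Lemma 5. All trials lie within distance $C'2^{-j_0}$ of $y^*$, where $C'$ does not depend on $j_0$. Choose $j_0$ so large that $C'2^{-j_0}\le r$ and that Lemma 5 applies to $\rho=2^{-j_0}$. We may then redefine $\varphi$ outside $B(y^*,r)$ so that (5) holds everywhere. Lemma 4 gives the bound on the trials.

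Let $e=0$. By (12), the run returns at most $g^0_0(0,2^{-j_0})$, with $\delta=2^{-J}$. This is a bounded tame function of $\delta$ that tends to zero. By (T3) it is $O(\delta^\alpha)$ for some $\alpha>0$. The returned value equals $\Lambda^{-2t-1}\varphi(y)$ for some trial point $y$ and some $t<T_N$. This gives (18). ∎

We now remove the parameters.

**Theorem 2.** *For every $N$ there are three randomized parameter-free methods with the following properties. For every profile $F$ and all $K,\Lambda,r$ there is a constant $C$ such that, for all $f\in\mathcal C(F,K,\Lambda,r)$ and $0<\varepsilon\le1/2$:*

*(a) if $\Lambda=1$, the first method, which only compares values of $f$, has $\mathbb E\,\mathcal N(f,\varepsilon)\le C\log^N(1/\varepsilon)$;*

*(b) the second method, which uses the values of $f$ and the number $f^*$, satisfies the same bound for every $\Lambda$;*

*(c) the third method, which uses the values of $f$ but not $f^*$, has $\mathbb E\,\mathcal N(f,\varepsilon)\le C\log^{N+1}(1/\varepsilon)$ for every $\Lambda$.*

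PROOF. There are countably many lists of parameters. Attach a process to each list, and give the $m$-th process the trials numbered $2^{m-1}(2i-1)$, $i=1,2,\dots$. This slows it down by a factor of at most $2^m$. For a fixed class only finitely many cubes $\Delta_0$ are needed. So it suffices to bound the trials of the process with the right parameters.

For (a) and (b), a process runs the scheme on $\varphi=f-f^*$ with depths $j_0,2j_0,4j_0,\dots$. In (a) we use only lists with $\Lambda=1$, so comparisons suffice. By Theorem 1, accuracy $\varepsilon$ is reached at a depth $O(\log(1/\varepsilon))$. The bounds $CJ^N$ form a geometric sequence, and summing them proves both assertions.

For (c), use the parameters of Theorem 1 for $3\Lambda$. Add two positive integer parameters $e_0\ge\Lambda\sup F$ and $J_0\ge j_0$. The process starts with a trial at the centre of $\Delta_0$. At stage $i=0,1,\dots$, let $z_i$ be its least value so far, and put $e_i=2^{-i}e_0$. The stage is a run of depth $J=(i+1)J_0$ on $\varphi=f-z_i+e_i$.

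We claim that $z_i-f^*\le e_i$ for all $i$ if $J_0$ is large enough. This holds for $i=0$. Suppose that it holds for $i$. Then $\varphi=f-f^*+e$ with $0\le e\le e_i$. So (5) holds on $B(y^*,r)$, and the stage costs $O((i+1)^N)$ trials in expectation.

Suppose that every trial of the stage has $f-f^*>e_i/2$. Then the run coincides with a run on

$$\tilde\varphi=\min\{\varphi,\,3(f-f^*)\},$$

which satisfies (5) with $3\Lambda$ and $e=0$. By (18), some trial has $f-f^*\le\tilde\varphi\le C2^{-\alpha(i+1)J_0}\le e_i/2$. This contradiction proves the claim. Since $O(\log(1/\varepsilon))$ stages suffice, (c) follows. ∎

## 4. Lower bound and comparison with other methods

We now show that no method can avoid the $N$ logarithmic factors. Consider the semialgebraic profile

$$F_0(x)=\min\Big\{1,\ \max_{1\le i\le N}|x_i|^{3^{N-i}}\Big\}.$$

**Theorem 3.** *There are $c,\varepsilon_0>0$, depending only on $N$, with the following property. Consider any deterministic or randomized method, which may use exact values and may know the class and $f^*$. For every $0<\varepsilon\le\varepsilon_0$ there is a $2\cdot3^N$-Lipschitz function $f\in\mathcal C(F_0,6^N,1,1/2)$ with $f^*=0$ and*

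$$\mathbb E\,\mathcal N(f,\varepsilon)\ge c\log^N(1/\varepsilon).$$

PROOF. *A random change of variables.* Put $U=\lfloor3^{-N}\log_4(1/\varepsilon)\rfloor$ and

$$a_{i,l}=4^{-2iU-l},\qquad h_i=2Na_{i,0}\qquad(1\le i\le N,\ 0\le l\le U).$$

When coordinate $i$ is under discussion, write $y'=(y_1,\dots,y_{i-1})$. For each $i$ and each $l\ge1$, put independent uniform signs on the nodes of $h_i\mathbb Z^{i-1}$. Let $\xi_{i,l}$ be their multilinear interpolation, which is a single sign when $i=1$. Let $D_{i,l}(y')$ be the closed interval of radius $a_{i,l}$ with centre

$$2\sum_{m=1}^la_{i,m}\xi_{i,m}(y').$$

These centres are $1$-Lipschitz in $y'$. The interval $D_{i,l}$ lies inside $D_{i,l-1}$ and leaves on each side a gap of length between $a_{i,l}$ and $5a_{i,l}$.

Define $\Phi_i(y)$ as a function of $y_i$. It equals $y_i$ outside $D_{i,0}$, takes the values $\mp a_{i,l}$ at the left and right ends of each $D_{i,l}(y')$, and is linear between consecutive ends. Its slopes lie in $[3/5,3]$, and it is $3$-Lipschitz in $y'$.

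Thus $\Phi$ is a $6$-Lipschitz bijection of $\mathbb R^N$. Solving for the coordinates one at a time shows that its inverse is $5^N$-Lipschitz. The restriction $f$ of $F_0\circ\Phi$ to $P$ therefore has the stated Lipschitz constant and belongs to the stated class.

*Exposing the signs.* Fix the random choices of the method. Process each trial $y$ for $i=N,N-1,\dots,1$, and within coordinate $i$ for $l=0,\dots,U$, as follows.

- If $l\ge1$, expose the signs of $\xi_{i,l}$ at the vertices of the grid cell containing $y'$. Call this an $(i,l)$-exposure.
- If $y_i\notin D_{i,l}(y')$, stop processing the trial.

A trial *passes* coordinate $i$ if it is processed there and is not stopped.

The exposed signs determine $f(y)$. This is clear if the trial passes all coordinates. If it stops at coordinate $i$, then $\Phi_m(y)$ is known for $m\ge i$, and $|\Phi_i(y)|>a_{i,U}$. For $m<i$, either $|y_m|>a_{m,0}$ and $\Phi_m(y)=y_m$, or

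$$|\Phi_m(y)|^{3^{N-m}}\le a_{m,0}^{3^{N-m}}\le a_{i,U}^{3^{N-i}},$$

because $2m\,3^{i-m}\ge2i+1$. In the latter case coordinate $m$ does not affect $f(y)$.

Consequently, the unexposed signs remain independent and uniform given the past. Also, a stopped trial has $f(y)>4^{-3^NU}\ge\varepsilon$.

Call an exposure *fresh* if none of its signs was exposed before. Call a fresh $(i,l)$-exposure a *rejection* if it results in

$$\operatorname{dist}\big(y_i,D_{i,l}(y')\big)\ge a_{i,l}. \tag{19}$$

This happens whenever all its signs shift the interval away from $y_i$. So its conditional probability is at least $\beta=2^{-2^N}$. A rejection stops the trial.

*Passing a coordinate requires many nearby rejections.* Consider only the first $n=\lceil(\beta U/2)^N\rceil-1$ trials. Fix $i$ and a trial number $m\le n$. Consider the trials from number $m$ on whose first $i-1$ coordinates lie within $4nh_i$ of those of trial $m$. For each $l$, mark the first fresh $(i,l)$-exposure made by these trials.

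Whether an exposure is marked is known before its signs are seen. By the Chernoff bound, the probability that $U$ exposures are marked and fewer than $\beta U/2$ of them are rejections is at most $\exp(-\beta U/8)$. For large $U$, with probability at least $1/2$ this happens for no pair $(i,m)$. Assume that we are in this case.

Let a trial $y$ pass coordinate $i$. An exposure that is not fresh shares a vertex with an earlier exposure of the same type. Going back along such exposures, we find for every $l\ge1$ a fresh $(i,l)$-exposure by a trial $z$ with $|z'-y'|\le2nh_i$.

Let $m$ be the number of the first trial $z$ with $|z'-y'|\le2nh_i$. For the pair $(i,m)$, all $U$ exposures are then marked. So at least $\beta U/2$ trials $z$ are rejected at coordinate $i$, with distinct indices $l$ and with

$$|z'-y'|\le6nh_i. \tag{20}$$

*Counting.* Suppose that one of the $n$ trials passes coordinate $1$. Make it the root of a tree whose children are the rejected trials just found for $i=1$. Each child has passed coordinate $2$, so it has children of its own for $i=2$, and so on down to $i=N$. The tree has at least $(\beta U/2)^N$ leaves. We show that they are distinct trials.

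Take two siblings $y$ and $z$, rejected at coordinate $i$ with indices $l<l'$. Then $y$ satisfies (19), whereas $z_i\in D_{i,l}(z')$. The centres are $1$-Lipschitz, so the first $i$ coordinates of $y$ and $z$ are at distance at least $a_{i,U}/2$. By (20), passing to a descendant changes these coordinates by at most

$$6n\sum_{m>i}h_m\le24nN4^{-U}a_{i,U}<a_{i,U}/4$$

for large $U$. So the two siblings have no common descendant.

We have found more than $n$ distinct trials among the first $n$, which is impossible. Hence $\mathcal N(f,\varepsilon)>n$ with probability at least $1/2$ over the signs. This holds for every fixed choice of the method's randomness. Averaging gives one choice of signs with $\mathbb E\,\mathcal N(f,\varepsilon)\ge(\beta U/2)^N/2$. ∎

By Theorems 2(a) and 3, the minimax expected number of trials on $\mathcal C(F_0,6^N,1,1/2)$ has exact order $\log^N(1/\varepsilon)$. The nested method attains this order without knowing the class.

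Finally, we compare with partition methods. In one variable, DIRECT and the ternary versions of SOO and SequOOL make their trials at centres of intervals. They trisect an interval only when its centre value is the least among the undivided intervals of that length. No method with this rule has a polylogarithmic bound on our classes, as the convex semialgebraic function

$$f(y)=(7/8-y)_++(y-7/8)_+^2,\qquad0\le y\le1,$$

shows. Let $X_k$ be the triadic interval of length $3^{-k}$ that contains $7/8$. The relative position of $7/8$ in $X_k$ is alternately $7/8$ and $5/8$. So the centre value of $X_k$ is at least $3^{-k}/8$.

For even $m\ge4$, the interval $X_m$ has a right sibling, on which $f\le4\cdot9^{-m}$. By induction on $k=m,\dots,2m-4$, all its triadic subintervals of length $3^{-k}$ are trisected before $X_k$. Thus $X_{2m-4}$ is not trisected before $3^{m-4}$ trials have been made. Until then, every trial is at distance at least $3^{4-2m}/8$ from the minimizer. Therefore $\mathcal N(f,\varepsilon)\ge c\,\varepsilon^{-1/4}$ for small $\varepsilon$, whereas Theorem 2(a) gives $O(\log(1/\varepsilon))$.

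## 5. Conclusion

Suppose that the objective is bi-Lipschitz equivalent to a tame profile near a global minimizer. Then a randomized nested scheme reaches accuracy $\varepsilon$ in $O(\log^N(1/\varepsilon))$ expected trials, using comparisons alone. For one such class, no method has a better worst-case order. The proof does not require the inner subproblems to be solved accurately. It requires only that their results interlace with a tame family of models, and this property survives bi-Lipschitz changes of variables and constant-factor perturbations of $f-f^*$.

The result is asymptotic. Its constants are not estimated and may be very large, and the method has no stopping rule. We do not claim that the exponent $N$ is optimal for every individual profile, or when the change of variables is absent. It remains open whether a deterministic method attains the same rate, and whether the extra logarithm in Theorem 2(c) is necessary.
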